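\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{The Minimax Rate of Nonconvex Kernel Learning\\ without Dimension or Norm Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how small the gradient of the population risk can be made from $n$ examples when a nonconvex loss is minimized over a reproducing kernel Hilbert space. For smooth losses, stochastic gradient descent (SGD) brings the expected squared gradient norm down to about $n^{-1/2}$, and variance reduction brings it to $n^{-2/3}$. We prove that for smooth losses with a bounded derivative, which include all bounded smooth losses, the minimax rate is $1/n$ up to a factor $\log^3n$. This is the rate of estimating a single mean. It is attained in polynomial time, with no condition on the dimension, the spectrum of the kernel or the norm of a solution. The bound extends to H\"older continuous derivatives and to models whose curvature has bounded trace. Under a Polyak-\L{}ojasiewicz condition with parameter $\mu$ we obtain excess risk of order $1/(\mu n)$, again optimal up to logarithms. With no bound on the derivative we still improve on the rate of variance reduction.
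\end{abstract}

\section{Introduction}

Nonconvex losses are used in robust regression and classification, and they are unavoidable in neural networks. Since global minimization is out of reach in general, a learning method is usually judged by the gradient of the population risk at its output. The basic statistical question is how fast this gradient can decrease with the number $n$ of examples.

Lei, Hu, Li and Tang \cite{lei} studied this question for SGD in a reproducing kernel Hilbert space (RKHS). For smooth losses they bounded the expected squared gradient norm by $n^{-1/2}$, up to a logarithm, and described this rate as minimax optimal. It is indeed optimal when one only has a stochastic gradient oracle with bounded variance \cite{arjevani}. When each sampled loss is smooth, variance reduction gives $n^{-2/3}$ \cite{spider}, and this is optimal for mean-square smooth oracles \cite{arjevani}. Convex problems admit the rate $1/n$ up to logarithms \cite{foster19}. The oracle lower bounds do not use losses of kernel form, so they leave open the price of nonconvexity in the model of \cite{lei}.

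In this paper we show that this price is at most polylogarithmic for smooth losses with a bounded derivative. We give a polynomial-time method with rate $n^{-1}\log^3n$ and a lower bound of order $1/n$. For $\alpha$-H\"older derivatives the exponent $\alpha/(1+\alpha)$ of \cite{lei} becomes $4\alpha/(1+3\alpha)$. Under a Polyak-\L{}ojasiewicz (PL) condition, the factor $\mu^{-2}$ in the bound for SGD becomes $\mu^{-1}$. We also treat unbounded derivatives, where we pass the rate of variance reduction but do not reach $1/n$.

The difficulty is that one gradient estimate of accuracy $n^{-1/2}$ already uses the whole sample. The same examples must therefore serve at every iteration, and the iterates overfit them. Our method moves along random directions, so each iteration needs only one number. That number is first estimated from a fresh example, as in SGD. It then passes through $O(\log n)$ blocks of stored examples. Each block halves the variance, and learns weights on its own examples that cancel the bias caused by their reuse.

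\section{Problem Formulation and Main Results}

We observe $n\ge48$ independent examples $z=(x,y)$ from an unknown distribution $\rho$. Let $\cH_K$ be a separable RKHS with norm $\|\cdot\|$, let $K_x=K(x,\cdot)$, and normalize the kernel so that $K(x,x)\le1$. For a loss $\ell\ge0$ put
\[
f(w,z)=\ell(w(x),y),\qquad \cE(w)=\E_z f(w,z),\qquad \cE^*=\inf_w\cE(w).
\]
We assume $\cE(0)<\infty$. Writing $\ell'$ for the derivative in the first argument, we have $\nabla f(w,z)=\ell'(w(x),y)K_x$.

We write $Pq=\E_{z\sim\rho}q(z)$, and $P_Sq$ for the average of $q$ over a sample $S$. The projection of a real number $a$ onto $[-B,B]$ is $[a]_B$. The letter $C$ denotes absolute constants that may change from line to line.

\begin{assumption}\label{as:holder}
There are $\alpha\in(0,1]$ and $L>0$ such that $|\ell'(a,y)-\ell'(b,y)|\le L|a-b|^\alpha$ for all $a,b,y$.
\end{assumption}

\begin{assumption}\label{as:lip}
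There is $G>0$ such that $|\ell'(a,y)|\le G$ for all $a,y$.
\end{assumption}

Both assumptions concern the loss alone. When $\alpha=1$, the self-bounding inequality of \cite[Lemma 1]{lei} states that
\begin{equation}\label{self}
\ell'(a,y)^2\le2L\,\ell(a,y).
\end{equation}
Hence every smooth loss with values in $[0,M]$ satisfies Assumption \ref{as:lip} with $G=\sqrt{2LM}$. The sigmoid, Tukey and Welsch losses are examples.

\subsection{The algorithm}

We first describe an \emph{estimator} that holds $N\ge8$ examples and answers $T$ queries. A query is a function $q_t$ of $z$ with values in $[-1,1]$, and the answer should be close to $Pq_t$. Queries with values in $[-B,B]$ are handled by scaling. Put
\[
m=\Big\lfloor\frac N{\log_2(2N)}\Big\rfloor,\quad
J=\Big\lfloor\log_2\max\Big\{1,\frac m{128\log(mT)}\Big\}\Big\rfloor,\quad
\sigma_j^2=2^{-j}\max\Big\{1,\frac{2T}m\Big\},\quad
\gamma_j=\frac1{m\sigma_j^2}.
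\]
Since $(J+1)m\le N$, we can form disjoint blocks $S_0,\dots,S_J$ of $m$ examples each. Each block $j\ge1$ keeps a function $h_t^j$ of $z$, starting from $h^j_1=0$. The query $q_t$ is processed as follows.
\begin{enumerate}
\item With probability $\sigma_0^{-2}$, take the next unused example $z$ of $S_0$ and set $a_t^0=\sigma_0^2q_t(z)$. Otherwise, or if $S_0$ is used up, set $a_t^0=0$.
\item For $j=1,\dots,J$, draw an independent standard normal variable $\xi_t^j$ and set
\begin{equation}\label{cascade}
a_t^j=P_{S_j}\big((1+[h_t^j]_1)\,q_t\big)+\sigma_j\xi_t^j,\qquad
h_{t+1}^j=h_t^j+\gamma_j\,(a_t^{j-1}-a_t^j)\,q_t.
\end{equation}
\item Return the answer $a_t=[a_t^J]_1$.
\end{enumerate}

\begin{lemma}\label{lem:est}
Suppose that each query $q_t$ takes values in $[-B,B]$ and is determined measurably by $a_1,\dots,a_{t-1}$ and by randomness independent of the estimator and its examples. Then
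\[
\frac1T\sum_{t=1}^T\E(a_t-Pq_t)^2\le CB^2\Big(\frac{\log^2(NT)}N+\frac{T\log^3(NT)}{N^2}\Big).
\]
\end{lemma}

Thus, on average and up to logarithms, $N$ adaptive queries are answered as accurately as one fixed query.

We now describe the learning method. Let $N=\lfloor n/3\rfloor$ and $R=8\log n$. Let $V$ be the span of $K_{x_1},\dots,K_{x_N}$, and give the next $N$ examples to the estimator with $B=G\sqrt R$. Start from $w_1=0$. At step $t$, draw a standard Gaussian vector $u_t$ in $V$, obtain the answer $a_t$ to the query $q_t$ below, and update:
\begin{equation}\label{alg}
q_t(z)=\big[\langle\nabla f(w_t,z),u_t\rangle\big]_B,\qquad w_{t+1}=w_t-\eta\,a_tu_t.
\end{equation}
The function $h_t^j$ has to be stored only on $S_j$. After an orthonormal basis of $V$ has been computed, each step takes $O(n^2)$ operations.

\subsection{General nonconvex losses}

Let $\Delta>0$ be an upper bound on $\cE(0)-\cE^*$, and set
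\begin{equation}\label{par}
\epsilon=\Big(\frac{G^2\Delta L^{1/\alpha}\log^3n}{n^2}\Big)^{\frac\alpha{1+3\alpha}},\qquad
\lambda=L^{1/\alpha}\epsilon^{1-1/\alpha},\qquad \eta=\frac1{\lambda R},\qquad T=\Big\lceil\frac{\lambda\Delta}{\epsilon^2}\Big\rceil.
\end{equation}
The output $\hat w$ is drawn uniformly from $w_1,\dots,w_T$. If $\epsilon\ge G$ we simply output $\hat w=0$. Part (a) of our main theorem bounds the gradient at $\hat w$, and Part (b) applies to every learner.

\begin{theorem}\label{thm:main}
\begin{enumerate}[(a)]
\item Under Assumptions \ref{as:holder} and \ref{as:lip},
\begin{equation}\label{rate}
\E\|\nabla\cE(\hat w)\|^2\le C\log^3n\,\bigg(\frac{G^2}n+\Big(\frac{G^2\Delta L^{1/\alpha}}{n^2}\Big)^{\frac{2\alpha}{1+3\alpha}}\bigg).
\end{equation}
For $\alpha=1$ the right-hand side is $C(G^2+G\sqrt{L\Delta})\,n^{-1}\log^3n$.
\item Suppose that $K(x_0,x_0)=1$ for some $x_0$. For all $L,G>0$ there is a loss with values in $[0,2G^2/L]$ that satisfies both assumptions with $\alpha=1$ and has the following property. For every learner that maps $n$ examples to $\tilde w\in\cH_K$, there is a distribution with $\E\|\nabla\cE(\tilde w)\|^2\ge G^2/(64n)$.
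\end{enumerate}
\end{theorem}

For bounded losses the two parts match in every parameter. Take $G^2=2LM$ and $\Delta=M$ in Part (a), and $G^2=LM/2$ in Part (b).

\begin{corollary}\label{cor}
Suppose that $K(x_0,x_0)=1$ for some $x_0$. Over all distributions and all losses with values in $[0,M]$ and an $L$-Lipschitz derivative, the minimax value of $\E\|\nabla\cE(\tilde w)\|^2$ lies between
\[
\frac{LM}{128\,n}\qquad\text{and}\qquad\frac{C\,LM\log^3n}n.
\]
\end{corollary}

In this case $T=O(n)$, so the method takes $O(n^3)$ operations, like a direct solver for kernel ridge regression.

\begin{remark}\label{rem:erm}
Theorem \ref{thm:main} cannot be obtained by driving the empirical gradient to zero. Let
\begin{equation}\label{huber}
\phi(s)=\max_{|v|\le1}\,(vs-v^2/2)
\end{equation}
be the Huber function, so that $\phi'(s)=[s]_1$. Let $x$ be uniform on $n^3$ points, $K(x,x')=(1+\mathbf 1_{x=x'})/2$ and $\ell(a,y)=\phi(a-y)$. Let $y$ be independent of $x$, equal to $0$ with probability $3/4$ and to $8$ otherwise.

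With probability tending to one the inputs are distinct. The $K_{x_i}$ are then linearly independent, so the only stationary point $w$ of the empirical risk in their span is the interpolant. Its value at every unseen input is $\sum_iy_i/(n+1)$, which tends to $2$. Hence $\|\nabla\cE(w)\|^2\ge\frac12\big(\E_z\ell'(w(x),y)\big)^2\to1/8$ in probability. In particular, our assumptions give no dimension-free uniform convergence of gradients over $\cH_K$.
\end{remark}

The proof uses the kernel structure mainly through a bound on the trace of the curvature. It therefore applies to other models.

\begin{theorem}\label{thm:trace}
Let $f(\cdot,z)$ be any differentiable loss on $\R^d$ with $\|\nabla f\|\le G$ and $\cE(0)-\cE^*\le\Delta$. Suppose that there are positive semidefinite matrices $A_w$, measurable in $w$ and unknown to the learner, such that for all $w,v$
\begin{equation}\label{trace}
\cE(w+v)\le\cE(w)+\langle\nabla\cE(w),v\rangle+\frac L{1+\alpha}\langle v,A_wv\rangle^{\frac{1+\alpha}2},\qquad \operatorname{tr}A_w\le1.
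\end{equation}
Then the method \eqref{alg}, \eqref{par} with $V=\R^d$ satisfies \eqref{rate}, whatever the value of $d$.
\end{theorem}

\begin{remark}
Consider training a first layer $W$ with $k$ neurons, so that $f(W,z)=\ell(Wx,y)$, where $\|x\|\le1$ and $\ell(\cdot,y)$ is $G$-Lipschitz and $L_0$-smooth on $\R^k$. Then \eqref{trace} holds with $\alpha=1$, $L=kL_0$ and $\langle v,A_wv\rangle=\E\|vx\|^2/k$. The rate is $\sqrt k/n$ up to logarithms, in any input dimension. For an arbitrary $L_0$-smooth risk on $\R^d$ we may take $A_w=I/d$ and $L=dL_0$. This gives $\sqrt d/n$, where uniform convergence \cite{mei} gives $d/n$.
\end{remark}

Next we drop Assumption \ref{as:lip}. As in \cite{lei}, nonnegativity and smoothness of the loss are then the only control on the gradients.

\begin{theorem}\label{thm:unb}
Suppose that Assumption \ref{as:holder} holds with $\alpha=1$ and that $\cE(0)\le\Delta$. There is a polynomial-time learner with
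\[
\E\|\nabla\cE(\hat w)\|\le C\sqrt{L\Delta}\;n^{-3/8}\log^2n.
\]
\end{theorem}

This bound is for the norm rather than its square. The corresponding exponents are $1/4$ for SGD and $1/3$ for variance reduction.

\subsection{Risks with a Polyak-\L{}ojasiewicz inequality}

We need the PL inequality only on a sublevel set that contains the starting point.

\begin{assumption}\label{as:pl}
There are $\Delta>0$ and $\mu\in(0,L]$ such that $\cE(0)-\cE^*\le\Delta$, and such that $\|\nabla\cE(w)\|^2\ge2\mu(\cE(w)-\cE^*)$ whenever $\cE(w)-\cE^*\le2\Delta$.
\end{assumption}

\begin{theorem}\label{thm:pl}
Let $\alpha=1$.
\begin{enumerate}[(a)]
\item Let Assumptions \ref{as:holder}--\ref{as:pl} hold and let $n\ge(L/\mu)\log^3n$. Run \eqref{alg} with $\eta=1/(LR)$ and $T=\lceil(\eta\mu)^{-1}\log n\rceil$. Then the last iterate satisfies
\[
\E\min\{\cE(w_{T+1})-\cE^*,\Delta\}\le\frac{CG^2\log^4n}{\mu n}.
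\]
\item Suppose that $K(x_0,x_0)=1$ for some $x_0$, that $\mu\le L/8$ and that $n\ge(L/\mu)^2$. Let $\Delta=G^2\mu/L^2$. For the loss of Theorem \ref{thm:main}(b) and every learner $\tilde w$, there is a distribution that satisfies Assumption \ref{as:pl} and has $\E\min\{\cE(\tilde w)-\cE^*,\Delta\}\ge G^2/(256\mu n)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The bounds for SGD in \cite{karimi,lei} scale as $1/(\mu^2n)$. For general oracles with bounded variance this cannot be improved \cite{masiha}. Theorem \ref{thm:pl} saves a factor of the condition number $L/\mu$ in kernel learning.
\end{remark}

\section{Related Work and Discussions}

Nonasymptotic rates for nonconvex SGD go back to Ghadimi and Lan \cite{ghadimi}. Lei et al.\ \cite{lei} replaced their variance bound by the self-bounding property of nonnegative losses and allowed H\"older gradients. Variance reduction \cite{spider} improved the exponent, and Arjevani et al.\ \cite{arjevani} proved the matching oracle lower bounds. Foster et al.\ \cite{foster19} separated the sample complexity of stationarity from its oracle complexity and determined it, up to logarithms, for convex losses.

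Another approach finds a stationary point of the empirical risk and appeals to uniform convergence of gradients. The resulting bounds grow with the dimension \cite{mei} or with the norm of the predictor \cite{foster18}. Neither is controlled in our setting.

The closest statement that we know is due to Arora et al.\ \cite{arora}. For differentially private learning of smooth Lipschitz generalized linear models with privacy parameter $\varepsilon$, they state a rank-free bound of order $n^{-1/2}+(n\varepsilon)^{-2/5}$ on the norm of the population gradient. For bounded $\varepsilon$ this is $n^{-2/5}$, against our $n^{-1/2}$. Letting $\varepsilon\to\infty$ would formally give $n^{-1/2}$. To our understanding, however, their first term rests on a norm-free uniform bound for the gap between empirical and population gradients, and Remark \ref{rem:erm} shows that no such bound holds in this class. Our proof uses no uniform convergence of gradients.

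Several of our ingredients are known. Gaussian search directions were analyzed in \cite{nesterov}, and their cost was related to the trace of the Hessian in \cite{yue}. Adding scalar noise to a directional derivative is the idea of DPZero \cite{dpzero}, which gives nearly dimension-free private rates for the \emph{empirical} risk. The outer loop \eqref{alg} is of this type. Restricting to $V$ is the Nystr\"om method, and estimates like Lemma \ref{lem:nys} appear in \cite{rudi}. Theorem \ref{thm:unb} uses reference points as in \cite{svrg}.

Answering adaptive queries from one sample is the subject of adaptive data analysis \cite{dwork,bassily,feldman}. The bounds in those papers give accuracy $\epsilon$ from about $\sqrt T/\epsilon^2$ examples. With $T\approx\epsilon^{-2}$ this is $\epsilon^{-3}$, which is no better than variance reduction. Lemma \ref{lem:est} needs about $\epsilon^{-2}+\sqrt T/\epsilon$ examples for the average error, and only the average matters for descent. Reweighting to correct wrong answers is related to private multiplicative weights \cite{hardt}. Our analysis combines the energy inequality of the least-mean-squares filter \cite{hassibi} with the moment bound for Gaussian likelihood ratios used in differential privacy \cite{bun}. All of these steps are proved below.

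\section{Proofs}

\subsection{Proof of Lemma \ref{lem:est}}

By scaling we may take $B=1$. Let $\mathcal F_t$ be generated by $S_1,\dots,S_J$, by the outside randomness that determines the queries, and by everything the estimator has drawn before round $t$. Then $q_t$ and $h_t^j$ are $\mathcal F_t$-measurable. Define the bias of block $j$ and its mean square by
\[
b_t^j=\E[a_t^j\mid\mathcal F_t]-Pq_t,\qquad \beta_j=\frac1T\sum_{t=1}^T\E(b_t^j)^2.
\]
Given $\mathcal F_t$, the variables $a_t^0,\dots,a_t^J$ are independent, their means lie in $[-2,2]$, and $a_t^j$ has variance at most $\sigma_j^2$.

We have $b_t^0=0$ until $S_0$ is used up, and $|b_t^0|\le1$ afterwards. The number of requests to $S_0$ is binomial with mean at most $m/2$. Chebyshev's inequality therefore gives $\beta_0\le2/m$. We claim that
\begin{equation}\label{claim}
\beta_j\le\beta_{j-1}+49/m,\qquad j=1,\dots,J.
\end{equation}
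The claim proves the lemma. Indeed, the final projection cannot increase the error, and $2^{-J}\le256\log(mT)/m$. So the average squared error is at most
\[
\beta_J+\sigma_J^2\le\frac{2+49J}m+\frac{256\log(mT)}m\max\Big\{1,\frac{2T}m\Big\},
\]
and it remains to use $J\le\log_2m$ and $m\ge N/(2\log_2(2N))$.

To prove \eqref{claim}, fix $j\in\{1,\dots,J\}$. Write $S,\sigma,\gamma,h_t,b_t,\xi_t$ for the quantities of block $j$, and put $b_t'=b_t^{j-1}$. The choice of $J$ gives $\sigma^2\ge128\sigma_0^2\log(mT)/m$. With $r=4\log(mT)\ge2$, it follows that
\begin{equation}\label{small}
\gamma\le1,\qquad \nu:=\frac{16T}{m^2\sigma^2}=\frac{16\gamma T}m\le\frac1{4r}.
\end{equation}

\emph{Step 1: a potential for the weights.} With $\phi$ from \eqref{huber}, define
\[
\Psi(h)=P_S\big(h+\phi(h)\big)-Ph.
\]
The derivative of $\Psi$ at $h_t$ in the direction $q_t$ is $P_S((1+[h_t]_1)q_t)-Pq_t=b_t$. Since $\phi'$ is $1$-Lipschitz and $|q_t|\le1$, we have $\Psi(h_t+sq_t)\le\Psi(h_t)+sb_t+s^2/2$ for all real $s$.

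Take $s=\gamma(a_t^{j-1}-a_t^j)$. Its conditional mean is $\gamma(b_t'-b_t)$, and its conditional variance is at most $3\gamma^2\sigma^2=3\gamma/m$. Using $\gamma^2\le\gamma$, we obtain
\begin{align*}
\E[\Psi(h_{t+1})\mid\mathcal F_t]-\Psi(h_t)
&\le\gamma b_t(b_t'-b_t)+\frac\gamma2(b_t'-b_t)^2+\frac{3\gamma}{2m}\\
&=\frac\gamma2\Big((b_t')^2-b_t^2+\frac3m\Big).
\end{align*}
Summing over $t$ and using $\Psi(0)=0$ gives
\begin{equation}\label{energy}
\beta_j\le\beta_{j-1}+\frac3m-\frac2{\gamma T}\,\E\Psi(h_{T+1}).
\end{equation}

\emph{Step 2: replacing one example.} Let $z$ be the first example in $S$. Let $S'$ be obtained from $S$ by replacing $z$ with an independent copy $z'$. Condition on all randomness except $S$, $z'$ and the noise $\xi_1,\dots,\xi_T$ of block $j$.

The block $S$ affects the rest of the procedure only through $Y=(a_1^j,\dots,a_T^j)$. Hence $q_t$ and $h_t$ are fixed functions of the first $t-1$ coordinates of $Y$, and $h:=h_{T+1}$ is a fixed function of $Y$. The density $p(Y\mid S)$ is a product of Gaussian conditional densities, so
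\[
\Lambda:=\frac{p(Y\mid S')}{p(Y\mid S)}=\prod_{t=1}^T\exp\Big(d_t\xi_t-\frac{d_t^2}2\Big),\qquad
d_t=\frac{(P_{S'}-P_S)\big((1+[h_t]_1)q_t\big)}\sigma.
\]
Each $d_t$ is determined before $\xi_t$ is drawn, and $d_t^2\le16/(m\sigma)^2=\nu/T$. Successive conditioning gives
\begin{equation}\label{moments}
\E\Lambda=1,\qquad\E\Lambda^k\le e^{k(k-1)\nu/2}\quad\text{for real }k\ge1.
\end{equation}
Exchanging the names of $z$ and $z'$ shows that $\E Ph=\E h(z')=\E[\Lambda h(z)]$. The procedure is symmetric in the examples of $S$. Therefore
\[
-\E\Psi(h)=\E\big[(\Lambda-1)h(z)-\phi(h(z))\big].
\]
If $\Lambda\le2$, then $|\Lambda-1|\le1$, and \eqref{huber} bounds the integrand by $(\Lambda-1)^2/2$. If $\Lambda>2$, the integrand is at most $\Lambda|h(z)|$. We now remove the conditioning and apply the Cauchy--Schwarz inequality:
\begin{equation}\label{split}
-\E\Psi(h)\le\tfrac12\E(\Lambda-1)^2+\big(\E h(z)^2\big)^{1/2}\big(\E\Lambda^2\mathbf 1_{\Lambda>2}\big)^{1/2}.
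\end{equation}

\emph{Step 3: bounding the two terms.} By \eqref{moments}, the first term is at most $(e^\nu-1)/2\le\nu=16\gamma T/m$. For the second, \eqref{small} and \eqref{moments} give
\[
\E\Lambda^2\mathbf 1_{\Lambda>2}\le2^{-r}\E\Lambda^{r+2}\le2^{-r}e^{r/8+1/2}\le2e^{-r/2}=\frac2{(mT)^2}.
\]
Also $|h(z)|\le\gamma\sum_t|a_t^{j-1}-a_t^j|$ and $\sigma^2\le T$, so
\[
(\E h(z)^2)^{1/2}\le\gamma T\sqrt{16+3\sigma^2}\le\gamma T\sqrt{19T}.
\]
The second term of \eqref{split} is thus at most $7\gamma T/m$. We conclude that $-\E\Psi(h)\le23\gamma T/m$, and \eqref{energy} gives \eqref{claim}. \qed

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:trace}}

We need a Gaussian tail bound and two lemmas. Let $u$ be a standard Gaussian vector and let $Q=\langle u,Au\rangle$, where $A\succeq0$ and $\operatorname{tr}A\le1$. Then $Q$ is a weighted sum of squared standard normal variables with total weight at most one. So $\E Q\le1$, and Jensen's inequality gives $\E e^{Q/4}\le\sqrt2$. Consequently
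\begin{equation}\label{tail}
\E(Q-R)_+\le\int_R^\infty\sqrt2\,e^{-s/4}\,ds\le6/n^2.
\end{equation}

\begin{lemma}\label{lem:desc}
Suppose that $\|\nabla f\|\le G$ and that \eqref{trace} holds. Let $\lambda>0$ and $\epsilon\ge0$ satisfy
\begin{equation}\label{quad}
\frac{Ls^{1+\alpha}}{1+\alpha}\le\frac{\lambda s^2}2+\frac{\epsilon^2}{2\lambda}\qquad\text{for all }s\ge0.
\end{equation}
Run \eqref{alg} with $\eta=1/(\lambda R)$ and $T\le n^2$, and put $g_t=\langle\nabla\cE(w_t),u_t\rangle$. Then there are random variables $e_t\ge0$ such that
\begin{gather}
\cE(w_{t+1})\le\cE(w_t)-\frac\eta2g_t^2+\frac\eta2(e_t+R\epsilon^2),\label{desc}\\
\frac1T\sum_{t=1}^T\E e_t\le CG^2\Big(\frac{\log^3n}n+\frac{T\log^4n}{n^2}\Big).\label{err}
\end{gather}
\end{lemma}

\begin{proof}
Let $Q_t=\langle u_t,A_{w_t}u_t\rangle$. By \eqref{trace} and \eqref{quad},
\[
\cE(w_{t+1})\le\cE(w_t)-\eta a_tg_t+\frac\eta2\cdot\frac{a_t^2Q_t}R+\frac\eta2R\epsilon^2.
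\]
Since $a_t^2\le G^2R$, we have $a_t^2Q_t/R\le a_t^2+G^2(Q_t-R)_+$. Completing the square gives \eqref{desc} with
\[
e_t=(a_t-g_t)^2+G^2(Q_t-R)_+.
\]
Given $V$ and the past, $u_t$ is standard Gaussian in $V$. So the last term has mean at most $6G^2/n^2$ by \eqref{tail}.

For an independent example $z$, the variable $X=\langle\nabla f(w_t,z),u_t\rangle$ is conditionally centered Gaussian with variance at most $G^2$. By Jensen's inequality and \eqref{tail},
\[
\E(g_t-Pq_t)^2\le\E(|X|-B)_+^2\le\E(X^2-B^2)_+\le6G^2/n^2.
\]
Hence $\E e_t\le2\E(a_t-Pq_t)^2+18G^2/n^2$. The space $V$ and the directions $u_t$ are independent of the estimator, so Lemma \ref{lem:est} gives \eqref{err}.
\end{proof}

For the kernel model, let $\Sigma=\E[K_x\otimes K_x]$, so that $\langle v,\Sigma v\rangle=\E v(x)^2$ and $\operatorname{tr}\Sigma\le1$. Let $\Pi$ be the orthogonal projection onto $V$, and let $\theta$ be the operator norm of $(I-\Pi)\Sigma(I-\Pi)$.

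\begin{lemma}\label{lem:nys}
We have $\E\theta\le Cn^{-1}\log n$. Moreover, for every $w\in\cH_K$,
\begin{equation}\label{res}
\|(I-\Pi)\nabla\cE(w)\|^2\le\theta\;\E_z\ell'(w(x),y)^2.
\end{equation}
\end{lemma}

\begin{proof}
For a unit vector $v\perp V$ we have $\langle\nabla\cE(w),v\rangle=\E_z[\ell'(w(x),y)v(x)]$ and $\E v(x)^2\le\theta$. So \eqref{res} follows from the Cauchy--Schwarz inequality.

Let $\Pi_i$ project onto the span of $K_{x_1},\dots,K_{x_i}$, and let $M_i=\Sigma^{1/2}(I-\Pi_i)\Sigma^{1/2}$. Then $0\preceq M_{i+1}\preceq M_i$, and $\theta$ is the operator norm of $M_N$. The vector $v=(I-\Pi_i)K_{x_{i+1}}$ has norm at most one, so $\Pi_{i+1}\succeq\Pi_i+v\otimes v$. Averaging over $x_{i+1}$ gives
\[
\E[M_{i+1}\mid x_1,\dots,x_i]\preceq M_i-M_i^2.
\]
For an integer $p\ge1$ and a unit vector $e$, Jensen's inequality gives $\langle e,M_i^{p-1}e\rangle\ge\langle e,M_{i+1}e\rangle^{p-1}$. Applying this in an eigenbasis of $M_{i+1}$ shows that $\operatorname{tr}M_{i+1}^p\le\operatorname{tr}(M_i^{p-1}M_{i+1})$. Hence $\tau_p(i)=\E\operatorname{tr}M_i^p$ satisfies
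\[
\tau_p(i+1)\le\tau_p(i)-\tau_{p+1}(i).
\]
In particular each $\tau_p$ is nonincreasing, and summing over $s$ steps gives $s\,\tau_{p+1}(i+s)\le\tau_p(i)$. Starting from $\tau_1(0)\le1$ we get $\tau_{p+1}(ps)\le s^{-p}$. With $p=\lceil\log N\rceil$ and $s=\lfloor N/p\rfloor$, this yields $\E\theta\le s^{-p/(p+1)}\le3/s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and Theorem \ref{thm:trace}]
In the kernel model, Assumption \ref{as:holder} bounds the first-order remainder of $\cE$ by $\frac L{1+\alpha}\E|v(x)|^{1+\alpha}$. By Jensen's inequality, \eqref{trace} holds with $A_w=\Sigma$. So both theorems fall under Lemma \ref{lem:desc}, with $\Pi=I$ in Theorem \ref{thm:trace}.

If $\epsilon\ge G$, then $\|\nabla\cE(\hat w)\|^2\le\epsilon^2$ and \eqref{rate} holds. Suppose that $\epsilon<G$. By \eqref{par},
\begin{equation}\label{T}
\frac{\lambda\Delta}{\epsilon^2}=\frac{\epsilon^2n^2}{G^2\log^3n},
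\end{equation}
so $T\le n^2$. The choice of $\lambda$ gives $Ls^\alpha\le\max\{\lambda s,\epsilon\}$ for $s\ge0$, and integrating this gives \eqref{quad}.

We have $\E g_t^2=\E\|\Pi\nabla\cE(w_t)\|^2$ and $2\Delta/(\eta T)\le2R\epsilon^2$. Summing \eqref{desc} and using \eqref{err} and \eqref{T}, we obtain
\[
\E\|\Pi\nabla\cE(\hat w)\|^2\le3R\epsilon^2+CG^2\Big(\frac{\log^3n}n+\frac{T\log^4n}{n^2}\Big)\le C\Big(\epsilon^2\log n+\frac{G^2\log^3n}n\Big).
\]
This is at most the right-hand side of \eqref{rate}, which proves Theorem \ref{thm:trace}. In the kernel model, Lemma \ref{lem:nys} shows that the component orthogonal to $V$ adds at most $CG^2n^{-1}\log n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Take
\[
\ell(a,y)=\frac{G^2}L\Big(1+\cos\Big(\frac{La}G-y\Big)\Big).
\]
For $r\in(0,1/4]$ and $\delta\in(0,\pi/4]$, define $\rho_\pm$ as follows. The input is $x_0$, and the label $y\in\{0,\pi/2,\pi,3\pi/2\}$ has probability $(1-2r\cos(y\mp\delta))/4$. With $s=Lw(x_0)/G$, the two risks satisfy
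\begin{equation}\label{two}
\cE_\pm(w)-\cE_\pm^*=\frac{G^2r}L\big(1-\cos(s\mp\delta)\big),\qquad\|\nabla\cE_\pm(w)\|^2=G^2r^2\sin^2(s\mp\delta).
\end{equation}
All label probabilities are at least $1/8$, and the two probabilities of $y$ differ by $r|\sin y|\sin\delta$. Hence $\mathrm{KL}(\rho_+\|\rho_-)\le\chi^2(\rho_+\|\rho_-)\le16r^2\sin^2\delta$. Suppose that
\begin{equation}\label{close}
r^2\sin^2\delta=1/(32n).
\end{equation}
By Pinsker's inequality, the laws of $n$ examples are then within total variation distance $1/2$. It follows that if two nonnegative functions satisfy $F_+(w)+F_-(w)\ge c$ for all $w$, every learner has
\begin{equation}\label{lecam}
\max_\pm\E_{\rho_\pm}F_\pm(\tilde w)\ge c/4.
\end{equation}
Choose $\delta=\pi/4$ and $r=1/(4\sqrt n)$. The squared gradient norms in \eqref{two} add up to $G^2/(16n)$, and \eqref{lecam} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:unb}}

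Replacing $\ell(a,y)$ by $\ell(a\sqrt{\Delta/L},y)/\Delta$, we may assume that $L=\Delta=1$. Keep $N$, $R$, $V$ and $u_t$ as before, and set
\[
T=\lfloor N^{3/4}\rfloor,\qquad\eta=T^{-1/2},\qquad s=\lceil2\sqrt N\rceil,\qquad B=\eta sR.
\]
Divide the $T$ steps into epochs of length $s$. At the start of an epoch, record the current iterate $\bar w$ and compute the average $\bar g$ of $\nabla f(\bar w,z)$ over $T$ fresh examples. Since $N\ge16$, there are at most $N^{1/4}$ epochs, so the last third of the sample suffices. At step $t$ use
\[
X_t(z)=\langle\nabla f(w_t,z)-\nabla f(\bar w,z),u_t\rangle,\qquad q_t=[X_t]_B,
\]
\[
\hat g_t=\langle\bar g,u_t\rangle+a_t,\qquad w_{t+1}=w_t-\eta\operatorname{sign}(\hat g_t)\,u_t.
\]
The output $\hat w$ is drawn uniformly from $w_1,\dots,w_T$.

Let $g_t=\langle\nabla\cE(w_t),u_t\rangle$ and $D=\max_{t\le T+1}\E\cE(w_t)$. The number $D$ is finite because $\cE$ grows at most quadratically. The error $\hat g_t-g_t$ has three parts.
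\begin{itemize}
\item By \eqref{self}, the reference gradient satisfies $\E|\langle\bar g-\nabla\cE(\bar w),u_t\rangle|\le\sqrt{2D/T}=\eta\sqrt{2D}$.
\item We have $|X_t(z)|\le|w_t(x)-\bar w(x)|\,|u_t(x)|\le\eta s\max_{i\le T}u_i(x)^2$. So \eqref{tail} gives $\E|PX_t-Pq_t|\le6\eta sT/n^2\le C\eta$.
\item Lemma \ref{lem:est} gives $T^{-1}\sum_t\E|a_t-Pq_t|\le CBn^{-1/2}\log n\le C\eta\log^2n$.
\end{itemize}
Thus $T^{-1}\sum_t\E|\hat g_t-g_t|\le\eta(\sqrt{2D}+C\log^2n)$.

Now use \eqref{trace} with $A_w=\Sigma$, together with $\operatorname{sign}(\hat g_t)g_t\ge|g_t|-2|\hat g_t-g_t|$ and $\E\langle u_t,\Sigma u_t\rangle\le1$. We get
\[
\E\cE(w_{t+1})\le\E\cE(w_t)-\eta\E|g_t|+2\eta\E|\hat g_t-g_t|+\eta^2/2.
\]
Summing up to any time and using $\eta^2T=1$ shows that $D\le2\sqrt{2D}+C\log^2n$. Hence $D\le C\log^2n$. Summing up to time $T$ then gives
\[
\sqrt{2/\pi}\;\E\|\Pi\nabla\cE(\hat w)\|=\frac1T\sum_{t=1}^T\E|g_t|\le C\eta\log^2n.
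\]
Finally, \eqref{self} and Lemma \ref{lem:nys} give $\E\|(I-\Pi)\nabla\cE(\hat w)\|\le\sqrt{2D\,\E\theta}\le Cn^{-1/2}\log^{3/2}n$. Since $\eta\le Cn^{-3/8}$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:pl}}

For Part (a), the condition on $n$ gives $T\le9n/\log n$, and $\eta T\le2\mu^{-1}\log n$. Apply Lemma \ref{lem:desc} with $\lambda=L$ and $\epsilon=0$. Together with Lemma \ref{lem:nys}, it gives
\[
U:=\frac\eta2\sum_{t=1}^T\big(\E e_t+G^2\E\theta\big)\le\frac{CG^2\log^4n}{\mu n}.
\]
Let $D_t=\cE(w_t)-\cE^*$, and let $\Omega_t$ be the event that $D_1,\dots,D_t\le2\Delta$. By \eqref{desc}, $D_t\le\Delta+\frac\eta2\sum_{i\le T}e_i$ for all $t\le T+1$. Markov's inequality then gives $\Delta\Pr(\Omega_{T+1}^c)\le U$.

The event $\Omega_t$ is determined before $u_t$ is drawn. On this event, Assumption \ref{as:pl} and \eqref{res} give $\|\Pi\nabla\cE(w_t)\|^2\ge2\mu D_t-G^2\theta$. Multiplying \eqref{desc} by $\mathbf 1_{\Omega_t}$ and taking expectations, we find
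\[
\E[D_{t+1}\mathbf 1_{\Omega_{t+1}}]\le(1-\eta\mu)\,\E[D_t\mathbf 1_{\Omega_t}]+\frac\eta2\big(\E e_t+G^2\E\theta\big).
\]
The PL inequality at $w_1=0$ gives $D_1\le G^2/(2\mu)$, and $(1-\eta\mu)^T\le1/n$. Therefore
\[
\E\min\{D_{T+1},\Delta\}\le\E[D_{T+1}\mathbf 1_{\Omega_{T+1}}]+\Delta\Pr(\Omega_{T+1}^c)\le\frac{G^2}{2\mu n}+2U,
\]
which proves Part (a).

For Part (b), use the distributions $\rho_\pm$ above with $r=2\mu/L\le1/4$. The condition on $n$ allows us to choose $\delta\le\pi/4$ satisfying \eqref{close}. Note that $\Delta=G^2r/(2L)$, so \eqref{two} gives $\cE_\pm(0)-\cE_\pm^*\le\Delta$.

On the set where $\cE_\pm-\cE_\pm^*\le2\Delta$ we have $\cos(s\mp\delta)\ge0$, and hence $\sin^2(s\mp\delta)\ge1-\cos(s\mp\delta)$. By \eqref{two}, Assumption \ref{as:pl} holds with parameter $rL/2=\mu$. For every $w$, the two excess risks add up to at least
\[
\frac{2G^2r}L(1-\cos\delta)\ge\frac{G^2r}L\sin^2\delta=\frac{G^2}{64\mu n}.
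\]
The last quantity is at most $\Delta$. It is therefore also a lower bound for the sum of the excess risks truncated at $\Delta$, and \eqref{lecam} completes the proof. \qed

\section{Conclusion}

For smooth losses with a bounded derivative, finding a stationary point of a nonconvex kernel risk takes as many examples as estimating one mean, up to logarithmic factors. Under a PL condition the same method has the optimal dependence on both $n$ and $\mu$, again up to logarithms. Three questions remain open. We do not know whether the logarithmic factors are necessary, whether the exponent in \eqref{rate} can be improved for $\alpha<1$, or whether the rate $1/n$ is attainable without Assumption \ref{as:lip}.

\begin{thebibliography}{99}
\bibitem{lei} Y. Lei, T. Hu, G. Li and K. Tang, ``Stochastic gradient descent for nonconvex learning without bounded gradient assumptions,'' \emph{IEEE Trans. Neural Netw. Learn. Syst.}, 2020.
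\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro and B. Woodworth, ``Lower bounds for non-convex stochastic optimization,'' \emph{Math. Program.}, 2023. arXiv:1912.02365.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin and T. Zhang, ``SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator,'' in \emph{NeurIPS}, 2018.
\bibitem{foster19} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan and B. Woodworth, ``The complexity of making the gradient small in stochastic convex optimization,'' in \emph{COLT}, 2019. arXiv:1902.04686.
\bibitem{mei} S. Mei, Y. Bai and A. Montanari, ``The landscape of empirical risk for nonconvex losses,'' \emph{Ann. Statist.}, 2018. arXiv:1607.06534.
\bibitem{karimi} H. Karimi, J. Nutini and M. Schmidt, ``Linear convergence of gradient and proximal-gradient methods under the Polyak-\L{}ojasiewicz condition,'' in \emph{ECML PKDD}, 2016.
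\bibitem{masiha} S. Masiha, N. Kiyavash and P. Thiran, ``Sharp first-order lower bounds under $\alpha$-Polyak-\L{}ojasiewicz conditions,'' arXiv:2606.28278, 2026.
\bibitem{ghadimi} S. Ghadimi and G. Lan, ``Stochastic first- and zeroth-order methods for nonconvex stochastic programming,'' \emph{SIAM J. Optim.}, 2013.
\bibitem{foster18} D. J. Foster, A. Sekhari and K. Sridharan, ``Uniform convergence of gradients for non-convex learning and optimization,'' in \emph{NeurIPS}, 2018. arXiv:1810.11059.
\bibitem{arora} R. Arora, R. Bassily, T. Gonz\'alez, C. Guzm\'an, M. Menart and E. Ullah, ``Faster rates of convergence to stationary points in differentially private optimization,'' in \emph{ICML}, 2023. arXiv:2206.00846.
\bibitem{nesterov} Y. Nesterov and V. Spokoiny, ``Random gradient-free minimization of convex functions,'' \emph{Found. Comput. Math.}, 2017.
\bibitem{yue} P. Yue, L. Yang, C. Fang and Z. Lin, ``Zeroth-order optimization with weak dimension dependency,'' in \emph{COLT}, 2023.
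\bibitem{dpzero} L. Zhang, B. Li, K. K. Thekumparampil, S. Oh and N. He, ``DPZero: Private fine-tuning of language models without backpropagation,'' in \emph{ICML}, 2024.
\bibitem{rudi} A. Rudi, R. Camoriano and L. Rosasco, ``Less is more: Nystr\"om computational regularization,'' in \emph{NeurIPS}, 2015.
\bibitem{svrg} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' in \emph{NeurIPS}, 2013.
\bibitem{dwork} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{STOC}, 2015.
\bibitem{bassily} R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman, ``Algorithmic stability for adaptive data analysis,'' in \emph{STOC}, 2016.
\bibitem{feldman} V. Feldman and T. Steinke, ``Calibrating noise to variance in adaptive data analysis,'' in \emph{COLT}, 2018.
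\bibitem{hardt} M. Hardt and G. N. Rothblum, ``A multiplicative weights mechanism for privacy-preserving data analysis,'' in \emph{FOCS}, 2010.
\bibitem{hassibi} B. Hassibi, A. H. Sayed and T. Kailath, ``$H^\infty$ optimality of the LMS algorithm,'' \emph{IEEE Trans. Signal Process.}, 1996.
\bibitem{bun} M. Bun and T. Steinke, ``Concentrated differential privacy: Simplifications, extensions, and lower bounds,'' in \emph{TCC}, 2016.
\end{thebibliography}

\end{document}
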